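\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{paralist,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\W{\mathcal{W}}
\def\B{\mathcal{B}}
\def\K{\mathcal{C}}
\def\Ex{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Approximation of Smooth and Strongly Convex Functions:\\ Optimal Rates at Any Confidence without Knowing the Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For nonnegative smooth losses with a $\lambda$-strongly convex expectation, Zhang and Zhou (2019) proved an $O(1/[\lambda T^\alpha]+\kappa F_*/T)$ bound on the expected excess risk, where $\kappa$ is the condition number and $F_*$ is the minimal risk. They left high-probability bounds open. Later work made the first term exponentially small using the value of $\lambda$, while general-purpose methods that do not use $\lambda$ lose factors that grow with $T$. We show that no such loss is necessary. Given only the smoothness constant, a confidence parameter $\delta$, and a budget of $T=\Omega(\kappa\log(1/\delta))$ stochastic gradients, our algorithm has excess risk
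\[
O\left(\Delta e^{-\Omega(T/\kappa)}+\frac{\kappa F_*\log(1/\delta)}{T}\right),
\]
both in expectation and with probability $1-\delta$, where $\Delta$ is the initial excess risk. It does not know $\lambda$, $F_*$ or $\Delta$. The losses may be nonconvex and heavy-tailed, and the domain may be constrained. A lower bound shows that both terms and the condition on $T$ are optimal, even among learning rules that know every parameter. The main new tool is a search over distance scales whose total cost is that of testing a single scale.
\end{abstract}

\section{Introduction}
Many problems in learning and statistics take the form
\[
\min_{w\in\W}\ F(w)=\E_{f\sim\P}[f(w)],
\]
where $\W\subseteq\R^d$ is closed and convex and the distribution $\P$ is available only through samples. In supervised learning, for instance, $f$ is the loss on a random example and $F$ is the risk. Sample average approximation (SAA) minimizes the mean of the sampled functions. Stochastic approximation (SA), the subject of this paper, evaluates one gradient of each sampled function and then discards the function. The quality of a point $w$ is its excess risk $\Ex(w)=F(w)-F_*$, where $F_*=\min_{\W}F$.

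When $F$ is $\lambda$-strongly convex, the classical rate after $T$ gradients is $O(1/[\lambda T])$ \citep{HK}. \citet{ZZ} showed that more is possible if $f$ is also nonnegative and $L$-smooth. With $\kappa=L/\lambda$, gradients bounded by $G$, a constant $\alpha>1$ and $T\ge\kappa^\alpha$, their main theorem bounds the expected excess risk by
\begin{equation}\label{eq:ZZ}
O\left(\frac{G^2}{\lambda T^\alpha}+\frac{\kappa F_*}{T}\right).
\end{equation}
The first term has since been replaced by one that is exponentially small in $T/\kappa$ \citep{Stich,WS}.

These results have two limitations. First, they hold only in expectation. Standard concentration arguments add an $O(1/T)$ term that does not vanish with $F_*$, which is why \citet{ZZ} posed high-probability bounds as an open problem. Second, the algorithms need $\lambda$. A bound on $L$ can often be read from the loss and the normalization of the data, but $\lambda$ depends on the unknown distribution. As far as we know, the best general method for unknown $\lambda$ loses double-logarithmic factors and assumes bounded gradients \citep{CH22}. We remove both limitations with one algorithm.
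\begin{compactitem}
\item We attain the rate $O(\Delta e^{-\Omega(T/\kappa)}+\kappa F_*/T)$ in expectation without knowing $\lambda$, $F_*$ or the initial excess risk $\Delta$. To our knowledge, this is the first SA method for general smooth objectives that adapts to $\lambda$ at the price of an absolute constant only.
\item The same algorithm succeeds with probability $1-\delta$ when the second term is multiplied by $\log(1/\delta)$. The exponent does not depend on $\delta$, and no boundedness or tail condition is needed.
\item We give a matching lower bound, which determines the minimax rate at every small failure probability $\delta$.
\end{compactitem}

\section{Related Work}
We discuss the results closest to ours, first for SA and then for SAA.

\subsection{Stochastic Approximation (SA)}
Bounds that improve with $F_*$ rest on the self-bounding property of nonnegative smooth functions \citep{SST}. For strongly convex problems, \citet{Stich} obtained an exponentially decaying initial term together with the optimal noise term. \citet{WS} proved the rate $O(\Delta e^{-\Omega(T/\kappa)}+\kappa F_*/T)$ for convex nonnegative losses, along with minibatch acceleration and a nearly matching lower bound. \citet{IJLL} treated more general state-dependent noise. These guarantees are in expectation and require $\lambda$.

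Under heavy-tailed noise, high confidence is usually obtained by truncating gradients \citep{Nazin,GDG} or by robustly combining independent runs \citep{NY,HS,Davis}. \citet{JKT} applied the second approach to state-dependent noise, and \citet{Sharp} recently found sharp confidence terms for Lipschitz objectives. In the strongly convex case, these SA methods are tuned with the curvature parameter. \citet{GPP} proved high-probability linear convergence of stochastic gradient descent (SGD) under exact interpolation. Their bound for the noisy case is of order $T^{-1/2}$, for convex losses with sub-Gaussian noise at the optimum.

For unknown $\lambda$, \citet{JN} and \citet{CO} lose logarithmic factors, which \citet{CH22} reduced to double-logarithmic ones by bisecting over step sizes. \citet{Vaswani} keep an exponential initial term at the cost of extra factors of $\kappa$ and $\log T$. Averaged SGD adapts to curvature in special models such as logistic regression \citep{Bach}. With exact function values and subgradients, \citet{JTZ} recently adapted to quadratic growth with no overhead. For stochastic problems without a growth condition, the price of an unknown distance to the optimum is provably unbounded \citep{CH24}.

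\subsection{Sample Average Approximation (SAA)}
\citet{ZYJ} proved an $O(1/[\lambda T^2]+\kappa F_*/T)$ high-probability bound for SAA when $T=\widetilde\Omega(\kappa d)$, under convexity and boundedness conditions on the losses. Our first term is exponentially small, and our sample size does not depend on $d$. Our lower bound applies to SAA as well.

\section{Our Results}
We state the assumptions, then the algorithm and its guarantee, and finally the lower bound. Throughout, $C$ denotes an absolute constant that may change between occurrences, $\Pi_{\mathcal S}$ is the Euclidean projection onto $\mathcal S$, and
\[
\B(w,r)=\{u\in\W:\|u-w\|\le r\}.
\]
Every gradient is computed from a fresh independent sample of $\P$.

\subsection{Assumptions}
\begin{ass}\label{a:pos}
Almost surely, $f\ge0$ on $\R^d$.
\end{ass}
\begin{ass}\label{a:smooth}
Almost surely, $\|\nabla f(w)-\nabla f(u)\|\le L\|w-u\|$ for all $w,u\in\R^d$.
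\end{ass}
\begin{ass}\label{a:qg}
$F$ is finite and convex on $\W$, and it has a minimizer $w_*\in\W$ such that, for some $\lambda\in(0,L]$,
\[
\Ex(w)\ge\frac\lambda2\|w-w_*\|^2\qquad\text{for all }w\in\W.
\]
\end{ass}

\paragraph{Remark 1}
Assumption~\ref{a:qg} follows from $\lambda$-strong convexity of $F$, and $f$ itself need not be convex. The first two assumptions give $0\le f(w-\nabla f(w)/L)\le f(w)-\|\nabla f(w)\|^2/(2L)$. Hence
\begin{equation}\label{eq:self}
\E\|\nabla f(w)\|^2\le 2LF(w)\qquad\text{for all }w\in\W,
\end{equation}
and $\nabla F=\E\nabla f$ by dominated convergence. We state these assumptions on $\R^d$ because self-bounding, which \citet{ZZ} also use, can fail if they hold only on $\W$: take $f(w)=w$ on $[0,1]$. Our proofs use Assumption~\ref{a:pos} only through (\ref{eq:self}).

\subsection{An Adaptive Algorithm}
\subsubsection{Epoch Gradient Descent with Radius Search (Epoch-GD-R)}
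The basic routine, Algorithm~\ref{alg:ball}, is projected SGD on a ball with AdaGrad-type step sizes \citep{DHS}. As in Epoch-GD \citep{HK}, we call it in epochs of doubling length. The difficulty is to choose the radius without knowing $\lambda$. A shallow but long direction of descent becomes visible only after most of an epoch's budget has been spent. Testing many radii separately, or bisecting over them, therefore costs more than a constant factor.

\begin{algorithm}[t]
\caption{Ball-GD$(w,r,n,\eta,\tau)$}\label{alg:ball}
\begin{algorithmic}[1]
\STATE Set $u_1=w$
\FOR{$t=1$ to $n$}
\STATE Sample $f_t$. Set $g_t=\nabla f_t(u_t)$ if this vector has norm at most $\tau$, and $g_t=0$ otherwise
\STATE Set $u_{t+1}=\Pi_{\B(w,r)}[u_t-g_t/a_t]$ with $a_t=\big(\eta^{-2}+r^{-2}\sum_{i\le t}\|g_i\|^2\big)^{1/2}$ (if $r=0$, set $u_{t+1}=w$)
\ENDFOR
\RETURN $\bar u=\frac1n\sum_{t=1}^nu_t$ and $\bar g=\frac1n\sum_{t=1}^ng_t$
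\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Radius-Search$(w,r,\bar g,n,k)$}\label{alg:search}
\begin{algorithmic}[1]
\STATE Set $s=\sup_{u\in\W}\ip{\bar g}{w-u}/\max\{r,\|u-w\|\}$, with $0/0=0$. If $s=0$, return $0$
\STATE Set $R=sn/(2^kL)$
\LOOP
\STATE Set $\K_R=\{u\in\B(w,R):\ip{\bar g}{w-u}\ge sR/16\}$
\IF{$\K_R\neq\emptyset$}
\STATE Starting from $u_1=\Pi_{\K_R}[w]$, iterate $g_t=\nabla f_t(u_t)$ and $u_{t+1}=\Pi_{\K_R}[u_t-\frac{R}{sn}g_t]$ until
\[
S_t:=\textstyle\sum_{i\le t}\ip{g_i}{u_i-w}\ge8snR.
\]
If a gradient is needed after this call of Radius-Search has used $n$ in total, return $R$
\ENDIF
\STATE Reject $R$, that is, set $R\leftarrow R/2$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Epoch-GD-R$(x,K)$}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE Set $w^K=x$ and $r_K=0$
\FOR{$k=K,K-1,\dots,1$}
\STATE Set $n_k=2^{K-k}$ and $\eta_k=1/(12k^2L)$
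\STATE Let $\bar g$ be the average gradient of Ball-GD$(w^k,r_k,n_k,\eta_k,\infty)$
\STATE Let $\widehat R=\text{Radius-Search}(w^k,r_k,\bar g,n_k,k)$ and $\rho=\max\{32r_k,4\widehat R\}$
\STATE Let $w^{k-1}$ be the average iterate of Ball-GD$(w^k,\rho,n_k,\eta_k,\infty)$, and set $r_{k-1}=\rho/1024$
\ENDFOR
\RETURN $w^0$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:epoch} finds the direction first and the distance second. By convexity, a long descent is already visible at the small radius inherited from the previous epoch, and one run at that radius produces an average gradient $\bar g$ that is correlated with it. Algorithm~\ref{alg:search} then tries radii $R$ from large to small, confining SGD to a cap $\K_R$ in the direction $-\bar g$.

The cap excludes a neighborhood of $w$. If $R$ is too large, every point of the cap has much higher risk than $w$, and $R$ is rejected in time proportional to $1/R$. The costs of all oversized radii thus form a geometric series. If instead the descent extends beyond $R$, a regret bound shows that $R$ is unlikely to be rejected. The first of these facts relies on quadratic growth, so the lower bound of \citet{CH24} does not apply.

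The search always terminates. If $s>0$, shrinking a near-maximizer in its first line toward $w$ shows that $\K_R\ne\emptyset$ for all small $R$, and each such trial uses a gradient. Epoch-GD-R uses fewer than $3\cdot2^K$ gradients in total.

\subsubsection{Adaptive Stochastic Approximation (ASA)}
Algorithm~\ref{alg:main} is the complete method. One long SGD run supplies starting points, Epoch-GD-R turns them into $m$ candidates, and a truncated run of Ball-GD merges the candidates. Step 4 is the robust selection rule of \citet{NY} and \citet{HS}. Truncation at an empirical quantile comes from trimmed means \citep{LM} and quantile clipping \citep{MG}.

\begin{algorithm}[t]
\caption{ASA$(w_0,L,T,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $m$ be the smallest odd integer that is at least $16+\log_2(1/\delta)$. Set $N=\lfloor T/7\rfloor$ and $K=\lfloor\log_2(N/m)\rfloor$
\STATE From $x_1=w_0$, run $x_{t+1}=\Pi_\W[x_t-\nabla f_t(x_t)/(2L)]$ for $t=1,\dots,2N$
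\STATE Independently for $i=1,\dots,m$, draw $t_i$ uniformly from $\{N+1,\dots,2N\}$ and let $z_i=\text{Epoch-GD-R}(x_{t_i},K)$
\STATE Choose $z\in\{z_1,\dots,z_m\}$ and $\rho\ge0$, with $\rho$ as small as possible, such that $z_i\in\B(z,\rho)$ for more than $m/2$ indices $i$
\STATE Draw $N$ stochastic gradients at $z$, and let $q$ be the $m$-th largest of their norms
\RETURN the average iterate $\widehat w$ of Ball-GD$(z,\rho,N,1/L,q+L\rho)$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{a:pos}--\ref{a:qg} hold, and let $\kappa=L/\lambda$, $w_0\in\W$, $\Delta=\Ex(w_0)$ and $\delta\in(0,1/2]$. If $T\ge C\kappa\log(1/\delta)$, then Algorithm~\ref{alg:main} uses at most $T$ stochastic gradients and, with probability at least $1-\delta$,
\[
F(\widehat w)-F_*\le\frac{C\kappa\log(1/\delta)}{T}\left(F_*+\Delta e^{-T/(C\kappa)}\right).
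\]
The same bound holds for $\E[F(\widehat w)]-F_*$.
\end{thm}

\paragraph{Remark 2}
The factor in front of the parentheses is at most one, so the theorem gives the rate in the abstract. Taking $\delta=1/2$ gives $O(\Delta e^{-T/(C\kappa)}+\kappa F_*/T)$ in expectation. If $F_*=0$, convergence is linear with high probability.

\paragraph{Remark 3}
The algorithm projects onto the intersection of $\W$ with at most one ball and one halfspace, and it solves one convex problem per epoch to find $s$. If $\W=\R^d$, then $s=\|\bar g\|$ and each iteration takes $O(d)$ time.

\medskip
Adding a constant to $f$ does not change the algorithm. Shifting $F_*$ to $\sigma^2/(2L)$ turns the hypothesis below into (\ref{eq:self}), which gives the following extension.

\begin{cor}\label{cor:sigma}
In Theorem~\ref{thm:main}, replace Assumption~\ref{a:pos} by the condition $\E\|\nabla f(w)\|^2\le2L\Ex(w)+\sigma^2$ for all $w\in\W$, with $\sigma$ unknown. Then, in expectation and with probability at least $1-\delta$,
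\[
F(\widehat w)-F_*\le\Delta e^{-T/(C\kappa)}+\frac{C\sigma^2\log(1/\delta)}{\lambda T}.
\]
\end{cor}

In particular, suppose that Assumptions~\ref{a:pos}--\ref{a:qg} hold but the algorithm receives an overestimate $L'\ge L$. The corollary applies with $L'$ and $\sigma^2=2LF_*$. Only the exponent and the minimal budget deteriorate, and the $F_*$ term keeps the true condition number.

\subsubsection{Comparisons with Previous Results}
Under the hypotheses of (\ref{eq:ZZ}), we have $\Delta\le2G^2/\lambda$ and $T/\kappa\ge T^{1-1/\alpha}$. Theorem~\ref{thm:main} therefore replaces the first term of (\ref{eq:ZZ}) by $O(G^2\lambda^{-1}\exp(-T^{1-1/\alpha}/C))$, which decays faster than any power of $T$. It also drops the gradient bound, needs only $T=\Omega(\kappa)$ in expectation, and answers the high-probability question of \citet{ZZ}. The gains over later work are as follows.
\begin{compactitem}
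\item With one gradient per step, the bound of \citet{WS} has the same order as our bound in expectation. Their method is tuned with $\lambda$, $F_*$ and $\Delta$, and ours uses none of them. We also obtain high probability and allow constraints and nonconvex losses. They cover minibatch acceleration and non-unique minimizers, which we do not.
\item For smooth problems, Corollary~\ref{cor:sigma} with $\sigma=G$ removes the double-logarithmic factors of \citet{CH22} from the $G^2/(\lambda T)$ term. It needs only a second moment where they need bounded gradients. Their method also handles nonsmooth problems and does not use $L$.
\item Splitting the whole budget among $\log(1/\delta)$ independent runs, as in the usual confidence boosting, yields the exponent $T/(\kappa\log(1/\delta))$. We keep the exponent $T/\kappa$. \citet{GPP} obtain such an exponent under exact interpolation, whereas Theorem~\ref{thm:main} holds for every $F_*$.
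\end{compactitem}

\subsection{A Matching Lower Bound}
In the next theorem, a learning rule may be randomized, may know all parameters, and observes $T$ sampled functions completely.

\begin{thm}\label{thm:lower}
Let $\kappa=L/\lambda\ge2$, $\Delta>0$, $\Phi\ge0$, $T\ge1$ and $\delta\in(0,1/64]$. For every learning rule there are a dimension $d$ and a distribution satisfying Assumptions~\ref{a:pos}--\ref{a:qg}, with $\W=\R^d$, $\Ex(0)\le\Delta$ and $F_*\le\Phi$, such that with probability greater than $\delta$ the output satisfies
\[
\Ex(\widehat w)\ge\max\left\{\frac{\Delta}{\lceil4\delta\cdot4^{T/\kappa}\rceil},\ \min\Big\{\Delta,\frac{\kappa\Phi\log(1/\delta)}{4T}\Big\}\right\}.
\]
\end{thm}

\paragraph{Remark 4}
The first expression is always at least $\Delta4^{-T/\kappa}$, and it equals $\Delta$ when $T\le\kappa\log_4(1/(4\delta))$. So the condition on $T$ in Theorem~\ref{thm:main} is necessary for any progress. Both terms are optimal up to absolute constants, including the constant in the exponent, unless the initial point is already better than the statistical term. The proof uses standard rarely informative samples, as do the expectation bound of \citet{WS} and the bound for SGD of \citet{GPP}.

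\section{Analysis}
We write $\E_t$ for the expectation given everything before the $t$-th sample of the run under discussion. We repeatedly use the fact that a step $u_{t+1}=\Pi_{\mathcal S}[u_t-\gamma g_t]$ onto a closed convex set satisfies
\begin{equation}\label{eq:step}
\ip{g_t}{u_t-u}\le\frac{\|u_t-u\|^2-\|u_{t+1}-u\|^2}{2\gamma}+\frac\gamma2\|g_t\|^2\qquad\text{for all }u\in\mathcal S.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
There is one lemma for each phase. The first says that most SGD iterates are good with high probability, even though a single iterate may have heavy tails.

\begin{lemma}\label{lem:warm}
Let $N\ge4\kappa$, $\bar F=\frac1N\sum_{t=N+1}^{2N}F(x_t)$ and $Q=256F_*+\Delta e^{-N/(1024\kappa)}$. Then $\E\bar F\le3F_*+\Delta e^{-N/(4\kappa)}$. Moreover, with probability at least $1-2e^{-N/(1024\kappa)}$, at most $N/32$ indices $t\le2N$ have $\Ex(x_t)>Q$.
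\end{lemma}

The second lemma contains the adaptation to $\lambda$.

\begin{lemma}\label{lem:adapt}
There is an absolute constant $C_1\ge1$ such that, for all $x\in\W$, $K\ge1$ and $p\in(0,1]$, the output of Epoch-GD-R$(x,K)$ satisfies
\[
\Pr\left(\Ex(w^0)>\frac{\kappa F(x)}{2^Kp^6}\right)\le C_1p.
\]
\end{lemma}

The third says that the final output is about as good as the median candidate.

\begin{lemma}\label{lem:merge}
Let $N\ge\kappa m$, condition on $z_1,\dots,z_m$, and let $Z$ be the median of their excess risks. Then $\Ex(\widehat w)\le C(Z+\kappa mF_*/N)$, both in expectation and with probability at least $1-3\cdot2^{-m}$.
\end{lemma}

The algorithm uses at most $2N+3m2^K+2N\le T$ gradients. Since $m\le C\log(1/\delta)$, the condition on $T$ ensures $N\ge1024\kappa m$. Also $2^K\ge N/(2m)$.

Given the trajectory $(x_t)$, the candidates are independent and identically distributed. If each has excess risk above some level with probability at most $\alpha$, then $Z$ exceeds that level with probability at most $2^m\alpha^{m/2}=(4\alpha)^{m/2}$.

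On the event in Lemma~\ref{lem:warm}, a random starting point has risk at most $F_*+Q$ with probability at least $31/32$. Applying Lemma~\ref{lem:adapt} with $p=1/(32C_1)$, we may take $\alpha=1/16$ at the level $C\kappa m(F_*+Q)/N$. So $Z$ exceeds this level with probability at most $2^{-m}$. Lemma~\ref{lem:merge} now gives the stated bound, with total failure probability at most $2e^{-m}+4\cdot2^{-m}\le\delta$.

For the expectation, condition on an arbitrary trajectory. By Markov's inequality, a starting point has risk above $\bar F/p$ with probability at most $p$. Hence, whenever $4(C_1+1)p\le1$,
\[
\Pr\left(Z>\frac{\kappa\bar F}{2^Kp^7}\ \Big|\ (x_t)\right)\le\big(4(C_1+1)p\big)^{m/2}\le\big(4(C_1+1)p\big)^8 .
\]
This tail is integrable because $8>7$, so $\E Z\le C\kappa m\,\E[\bar F]/N$. Lemmas~\ref{lem:warm} and~\ref{lem:merge} complete the proof.

\subsection{Proof of Lemma~\ref{lem:warm}}
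Let $d_t=\frac\lambda2\|x_t-w_*\|^2\le\Ex(x_t)$. By (\ref{eq:step}), convexity and (\ref{eq:self}),
\begin{equation}\label{eq:drift}
\E_td_{t+1}\le d_t+\frac\lambda2\left(-\frac{\Ex(x_t)}{L}+\frac{F(x_t)}{2L}\right)=d_t-\frac{\Ex(x_t)-F_*}{4\kappa}.
\end{equation}
Iterating gives $\E d_{N+1}\le\Delta e^{-N/(4\kappa)}+F_*$. Summing (\ref{eq:drift}) over $N<t\le2N$ gives $\E\bar F-2F_*\le(4\kappa/N)\E d_{N+1}$, which proves the first claim.

If $Q=0$, then $w_0=w_*$ and the gradients there vanish almost surely, so the second claim is trivial. Otherwise let $X_t=d_t+Q$, and let $I_t$ be the indicator of $\Ex(x_t)>Q$. We have $X_t\le2\Ex(x_t)$ when $I_t=1$, and $F_*\le X_t/256$ always. Thus (\ref{eq:drift}) yields
\[
\E_tX_{t+1}\le X_t\exp\left(-\frac{\Ex(x_t)-F_*}{4\kappa X_t}\right)\le X_t\exp\left(-\frac{I_t/2-1/256}{4\kappa}\right).
\]
With $J=\sum_{t\le2N}I_t$, it follows that $\E\big[X_{2N+1}\exp\big(\frac{J/2-N/128}{4\kappa}\big)\big]\le\Delta+Q$. Since $X_{2N+1}\ge Q$, Markov's inequality gives
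\[
\Pr(J\ge N/32)\le(1+\Delta/Q)e^{-N/(512\kappa)}\le2e^{-N/(1024\kappa)}.
\]

\subsection{Proof of Lemma~\ref{lem:adapt}}
We begin with the properties of Ball-GD.

\begin{lemma}\label{lem:ball}
In Ball-GD$(w,r,n,\eta,\tau)$, let $V=\sum_{t\le n}\|g_t\|^2$. For every $u\in\B(w,r)$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^n\ip{g_t}{u_t-u}\le\frac{\|u-w\|^2}{2\eta}+3\min\Big\{r\sqrt V,\frac{\eta V}{2}\Big\}.
\end{equation}
If $\tau=\infty$ and $\eta L\le1/6$, then with $\nu=\sqrt{LF(w)/n}$,
\[
\E F(\bar u)\le\frac{F(w)}{1-3\eta L},\qquad \E V\le4n^2\nu^2,\qquad \E F(\bar u)-\min_{\B(w,r)}F\le\frac{r^2}{2\eta n}+6r\nu .
\]
\end{lemma}

We measure progress by a condition that does not involve $\lambda$. It is similar to the W-certificate of \citet{JTZ}, although our algorithm never verifies it. Call a pair $(w,r)$ \emph{$\epsilon$-flat} if
\[
F(w)-F(u)\le\epsilon\max\{r,\|u-w\|\}\qquad\text{for all }u\in\W.
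\]
Take $u=w_*$ and use Assumption~\ref{a:qg}. For an $\epsilon$-flat pair and any $H\ge\max\{r,2\epsilon/\lambda\}$, we obtain
\begin{equation}\label{eq:flat}
\|w-w_*\|\le H,\qquad\Ex(w)\le\epsilon H\le\lambda H^2/2.
\end{equation}
The next lemma shows that an epoch halves $\epsilon$ while keeping the radius under control.

\begin{lemma}\label{lem:epoch}
Condition on the past before epoch $k$, and write $(w,r,n,\eta)=(w^k,r_k,n_k,\eta_k)$. Let $\epsilon>0$, $H\ge2\epsilon/\lambda$ and $\Lambda=\epsilon n/(2^kL)$. Suppose that $(w,r)$ is $\epsilon$-flat, $r\le\min\{H,\Lambda\}$ and $F(w)\le\epsilon\Lambda/16$. Define
\[
\beta=\frac{\sqrt{LF(w)/n}}{\epsilon}+\frac{\epsilon}{\lambda H}+\frac{\min\{H,\Lambda\}}{\eta n\epsilon}.
\]
Then, with probability at least $1-C\beta$, the pair $(w^{k-1},r_{k-1})$ is $(\epsilon/2)$-flat and $r_{k-1}\le\min\{H/4,\Lambda\}$.
\end{lemma}

We now prove Lemma~\ref{lem:adapt}. By taking $C_1\ge4$, we may assume $p\le1/4$. Let $M=2^K$ and $B=F(x)/p$. By Lemma~\ref{lem:ball}, the sequence $F(w^k)\prod_{j=k+1}^K(1-\frac1{4j^2})$, for $k=K,\dots,0$, is a nonnegative supermartingale. The products are at least $1-\pi^2/24>1/2$. This settles the case $F(x)=0$. Otherwise, the maximal inequality for nonnegative supermartingales gives
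\begin{equation}\label{eq:ville}
\Pr\big(\max_kF(w^k)>B\big)\le2p.
\end{equation}
If $\kappa/M>p^5$, then $B\le\kappa F(x)/(Mp^6)$ and (\ref{eq:ville}) proves the lemma.

Suppose then that $\kappa/M\le p^5$. For $0\le k\le K$, set
\[
\epsilon_k=\frac{2^k}{p}\sqrt{\frac{LB}{M}},\qquad H_k=\frac{4^k\epsilon_0}{\lambda p},\qquad\Lambda_k=\frac{\epsilon_0M}{2^kL}.
\]
Then $H_k\ge2\epsilon_k/\lambda$, $\epsilon_k\Lambda_k=B/p^2\ge16B$, and $\Lambda_k=\epsilon_kn_k/(2^kL)$ for $k\ge1$. Call state $k$ \emph{good} if $(w^k,r_k)$ is $\epsilon_k$-flat and $r_k\le\min\{H_k,\Lambda_k\}$. State $K$ is good by convexity, because $r_K=0$ and $\|\nabla F(x)\|\le\sqrt{2LF(x)}\le\epsilon_K$.

If state $k$ is good and $F(w^k)\le B$, Lemma~\ref{lem:epoch} shows that state $k-1$ is good except with probability $C\beta_k$, where
\[
\beta_k\le p2^{-k/2}+p2^{-k}+12k^22^{-k}\min\{1,H_k/\Lambda_k\}.
\]
Here $H_k/\Lambda_k=8^k\kappa/(pM)\le8^kp^4$. Since $\min\{1,y\}\le y^{1/4}$, the last term is at most $12k^22^{-k/4}p$. These bounds sum to at most $Cp$, whatever the number of epochs. Together with (\ref{eq:ville}), this shows that state $0$ is good with probability at least $1-Cp$. In that case (\ref{eq:flat}) gives
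\[
\Ex(w^0)\le\epsilon_0H_0=\frac{\kappa F(x)}{Mp^4}\le\frac{\kappa F(x)}{Mp^6}.
\]

\subsection{Proof of Lemma~\ref{lem:ball}}
Inequality (\ref{eq:regret}) is trivial if $r=0$. Otherwise let $a_0=1/\eta$, so that $\|g_t\|^2=r^2(a_t^2-a_{t-1}^2)\le2r^2a_t(a_t-a_{t-1})$. Summing (\ref{eq:step}) and using $\|u_t-u\|\le2r$, we get
\[
\sum_{t=1}^n\ip{g_t}{u_t-u}\le\frac{a_0}2\|u-w\|^2+3r^2(a_n-a_0).
\]
Now $r^2(a_n-a_0)=V/(a_n+a_0)$ and $a_n+a_0\ge\max\{\sqrt V/r,2/\eta\}$. This proves (\ref{eq:regret}).

Let $\tau=\infty$ and $A=\frac1n\sum_t\E F(u_t)$, which is finite because the iterates are bounded. By (\ref{eq:self}), $\E V\le2nLA$. Taking expectations in (\ref{eq:regret}) with $u=w$ gives $A-F(w)\le3\eta LA$. Thus $\E F(\bar u)\le A\le F(w)/(1-3\eta L)\le2F(w)$, and $\E V\le4n^2\nu^2$. For the last claim, apply (\ref{eq:regret}) to a minimizer of $F$ on $\B(w,r)$ and use $\E\sqrt V\le2n\nu$.

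\subsection{Proof of Lemma~\ref{lem:epoch}}
Let $\nu=\sqrt{LF(w)/n}$. The hypothesis on $F(w)$ implies $\nu\le\epsilon$. We may assume $r/(\eta n)\le\epsilon/2$, since otherwise $\beta>1/2$ and there is nothing to prove.

Let $v$ minimize $F(u)+\frac\epsilon4\|u-w\|$ over $\W$, and let $D=\|v-w\|$. This is the distance that the search has to reach. By the definition of $v$,
\begin{equation}\label{eq:v}
F(v)-F(u)\le\frac\epsilon4\big(\|u-w\|-D\big)\qquad\text{for all }u\in\W.
\end{equation}
In particular, $v$ minimizes $F$ on $\B(w,D)$. Taking $u=w$ and $u=w_*$, and using $F(v)\ge0$ and (\ref{eq:flat}), we find
\begin{equation}\label{eq:D}
F(w)-F(v)\ge\epsilon D/4,\qquad D\le\Lambda/4,\qquad D\le H.
\end{equation}
In each run below, $\xi_t=g_t-\nabla F(u_t)$ denotes the gradient noise.

\paragraph{Step 1: the direction.}
We claim that, except with probability $C\nu/\epsilon$,
\begin{equation}\label{eq:dir}
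s\le2\epsilon,\qquad\text{and if }D>32r\text{, then }\ s\ge\frac\epsilon8\ \text{ and }\ \ip{\bar g}{w-v}\ge\frac{sD}{16}.
\end{equation}
In the first call of Ball-GD, let $\bar\xi=\frac1n\sum_t\xi_t$ and $\zeta=\frac1n\sum_t\ip{\xi_t}{u_t-w}$. Orthogonality of martingale increments and Lemma~\ref{lem:ball} give $\E\|\bar\xi\|^2\le4\nu^2$ and $\E\zeta^2\le4r^2\nu^2$. By Markov's inequality, except with probability $C\nu/\epsilon$,
\[
\|\bar\xi\|\le\epsilon/16,\qquad|\zeta|\le\epsilon r/4,\qquad3\sqrt V/n\le\epsilon/4.
\]
Assume these bounds. Let $A=\frac1n\sum_t\ip{g_t}{u_t-w}$, so that $\frac1n\sum_t\ip{g_t}{u_t-u}=A+\ip{\bar g}{w-u}$ for every $u$. By (\ref{eq:regret}),
\begin{equation}\label{eq:up}
A\le\epsilon r/4,\qquad A+\ip{\bar g}{w-u}\le\epsilon r/2\quad\text{for all }u\in\B(w,r).
\end{equation}
Flatness gives $F(u_t)\ge F(w)-\epsilon r$. By convexity, therefore,
\begin{equation}\label{eq:low}
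A+\ip{\bar g}{w-u}\ge F(w)-F(u)-\frac54\epsilon r-\frac{\epsilon}{16}\|u-w\|\qquad\text{for all }u\in\W.
\end{equation}

Setting $u=w$ in (\ref{eq:low}) gives $A\ge-\frac54\epsilon r$, so (\ref{eq:up}) implies $\ip{\bar g}{w-u}\le2\epsilon r$ on $\B(w,r)$. If $r>0$, this proves $s\le2\epsilon$, because any other point of $\W$ can be shrunk toward $w$ to distance $r$ without changing the ratio that defines $s$. If $r=0$, then $\bar g=\nabla F(w)+\bar\xi$, and flatness along segments gives $\ip{\nabla F(w)}{w-u}\le\epsilon\|u-w\|$. Again $s\le2\epsilon$.

If $D>32r$, then (\ref{eq:D}), (\ref{eq:up}) and (\ref{eq:low}) yield
\[
\ip{\bar g}{w-v}\ge\frac{\epsilon D}4-\frac32\epsilon r-\frac{\epsilon D}{16}\ge\frac{\epsilon D}8\ge\frac{sD}{16}.
\]
This also shows $s\ge\epsilon/8$, so (\ref{eq:dir}) holds.

From now on, we condition on a vector $\bar g$ satisfying (\ref{eq:dir}). If $s=0$, then $\widehat R=0$ and $D\le32r$, and we go directly to Step 4. Otherwise put $b=sn\le2\epsilon n$. The trial radii are $2^{-j}b/(2^kL)$ for $j\ge0$, and each satisfies $LR\le b/2$. Without changing the distribution of $\widehat R$, give every trial radius its own independent stream of samples. Let $t_R$ be the minimum of $n$ and the number of gradients that an uninterrupted trial needs to reject $R$. In particular, $t_R=0$ if $\K_R$ is empty.

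\paragraph{Step 2: large radii are rejected quickly.}
Let $R\ge64H$ be a trial radius with $\K_R\ne\emptyset$. For $u\in\K_R$, the definition of $s$ gives $\max\{r,\|u-w\|\}\ge R/16$. Since $r\le H$, this means $\|u-w\|\ge R/16$. By (\ref{eq:flat}) and Assumption~\ref{a:qg},
\[
F(u)-F(w)\ge\frac\lambda2\Big(\frac{3R}{64}\Big)^2-\frac\lambda2\Big(\frac R{64}\Big)^2=\frac{\lambda R^2}{1024}.
\]
Hence $Y:=\E\sum_{t\le t_R}(F(u_t)-F(w))\ge\lambda R^2\,\E[t_R]/1024$.

On the other hand, convexity and optional stopping give $Y\le\E S_{t_R}$. We have $S_{t_R-1}<8bR$, and (\ref{eq:self}) gives
\[
\E\|g_{t_R}\|^2\le\E\sum_{t\le t_R}\|g_t\|^2\le2L\big(Y+nF(w)\big).
\]
Therefore
\[
Y\le8bR+R\sqrt{2L(Y+nF(w))}\le8bR+\frac Y2+LR^2+\sqrt2\,n\nu R.
\]
Using $LR\le b/2$, $b\le2\epsilon n$ and $\nu\le\epsilon$, we get $Y\le37\epsilon nR$. Thus $\E t_R\le C\epsilon n/(\lambda R)$.

If $\widehat R\ge64H$, the trials with $R\ge64H$ have used the whole budget. Markov's inequality and a geometric sum over the trial radii give
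\[
\Pr(\widehat R\ge64H)\le\frac1n\sum_{R\ge64H}\E t_R\le\frac{C\epsilon}{\lambda H}.
\]

\paragraph{Step 3: the required radius survives.}
Suppose $D>32r$. By (\ref{eq:dir}) and (\ref{eq:D}), the first trial radius is $s\Lambda/\epsilon\ge\Lambda/8\ge D/2$. So some trial radius $R$ lies in $(D/4,D/2]$. Let $\theta=R/D\le1/2$ and $y=(1-\theta)w+\theta v$. Then $y\in\K_R$ by (\ref{eq:dir}), and $F(y)\le F(w)$ by convexity.

Run this trial for $n$ steps, ignoring the stopping rule, and let $V=\sum_{t\le n}\|g_t\|^2$. By (\ref{eq:step}) with $\gamma=R/b$,
\begin{equation}\label{eq:cap}
\sum_{i\le t}\ip{g_i}{u_i-y}\le2bR+\frac{RV}{2b}\qquad\text{for all }t\le n.
\end{equation}
Taking expectations at $t=n$, and using (\ref{eq:self}) and $LR\le b/2$, gives $\E V\le2nLF(w)+4LbR+\frac12\E V$. That is,
\[
\E V\le4n^2\nu^2+8LbR.
\]

Next, $u_i-y=(1-\theta)(u_i-w)+\theta(u_i-v)$. Since $u_i\in\B(w,D)$, we also have $\ip{\nabla F(u_i)}{u_i-v}\ge F(u_i)-F(v)\ge0$. So (\ref{eq:cap}) implies
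\[
(1-\theta)S_t\le2bR+\frac{RV}{2b}+M_t,\qquad M_t=-\theta\sum_{i\le t}\ip{\xi_i}{u_i-v}.
\]
Here $M_t$ is a martingale, and $\E M_n^2\le\frac94R^2\,\E V$ because $\theta\|u_i-v\|\le3R/2$. Rejection at time $t$ makes the left side at least $4bR$, which forces $V\ge2b^2$ or $M_t\ge bR$. By Markov's inequality and Doob's maximal inequality, the probability of rejection within $n$ steps is at most
\[
\frac{3\,\E V}{b^2}\le\frac{12\nu^2}{s^2}+\frac{24LR}{sn}\le C\beta.
\]
The last step uses $s\ge\epsilon/8$, $\nu\le\epsilon$, $R\le\min\{H,\Lambda\}$ and $L\le1/\eta$. If $R$ is not rejected, then $\widehat R\ge R>D/4$.

\paragraph{Step 4: the new pair is flat.}
By Steps 1--3 and $\widehat R\le2\Lambda$, except with probability $C\beta$ the radius $\rho=\max\{32r,4\widehat R\}$ satisfies
\[
D\le\rho\le\min\{256H,32\Lambda\}.
\]
Condition on such a $\rho$, and write $w'=w^{k-1}$ and $r'=\rho/1024$. Then $r'\le\min\{H/4,\Lambda\}$. By Lemma~\ref{lem:ball} and Markov's inequality,
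\begin{equation}\label{eq:inball}
F(w')-\min_{\B(w,\rho)}F\le\epsilon r'/4
\end{equation}
except with probability $\frac{4096}{\epsilon}\big(\frac{\rho}{2\eta n}+6\nu\big)\le C\beta$. If $\rho=0$, then (\ref{eq:inball}) holds surely.

Inequality (\ref{eq:inball}) gives the flatness condition for $u\in\B(w,\rho)$. For any other $u\in\W$, let $\theta=(\rho-D)/(\|u-w\|-D)\in[0,1)$. The point $y=(1-\theta)v+\theta u$ lies in $\B(w,\rho)$. By convexity and (\ref{eq:v}),
\[
F(y)-F(u)\le(1-\theta)\big(F(v)-F(u)\big)\le\frac\epsilon4\big(\|u-w\|-\rho\big)\le\frac\epsilon4\|u-w'\|.
\]
Adding (\ref{eq:inball}) gives $F(w')-F(u)\le\frac\epsilon4(r'+\|u-w'\|)$. Hence $(w',r')$ is $(\epsilon/2)$-flat.

\subsection{Proof of Lemma~\ref{lem:merge}}
More than half of the candidates have excess risk at most $Z$, and these lie within $\sqrt{2Z/\lambda}$ of $w_*$. Any two majorities intersect, so $\B(z,\rho)$ contains a candidate $u$ with $\Ex(u)\le Z$. By the minimality of $\rho$,
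\begin{equation}\label{eq:center}
\rho\le2\sqrt{2Z/\lambda},\qquad\|z-w_*\|\le3\sqrt{2Z/\lambda}.
\end{equation}
If $\rho=0$, then $\widehat w=u$ and we are done. Assume $\rho>0$.

First condition on $q$, and define
\[
\phi=\Pr\nolimits_{f\sim\P}\big(\|\nabla f(z)\|>q\big),\qquad a=q+20L\rho+\sqrt{LF_*N/m},\qquad\sigma_t^2=2LF(u_t).
\]
By smoothness, a gradient in the final run is truncated only if $\|\nabla f_t(z)\|>q$. So the Cauchy--Schwarz inequality and (\ref{eq:self}) give $\|\nabla F(u_t)-\E_tg_t\|\le\sigma_t\sqrt\phi$, and
\begin{equation}\label{eq:bias}
\sum_t\ip{\nabla F(u_t)-\E_tg_t}{u_t-u}\le2\rho\sum_t\sigma_t\sqrt\phi\le a\rho N\phi+\frac\rho a\sum_t\sigma_t^2.
\end{equation}
By (\ref{eq:regret}) and $3\sqrt V\le9a/4+V/a$,
\begin{equation}\label{eq:reg2}
\sum_t\ip{g_t}{u_t-u}\le\frac{L\rho^2}2+3\rho\sqrt V\le3a\rho+\frac{\rho V}a.
\end{equation}

To control $V$ and the noise together, let
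\[
y_t=\frac13\left(\frac{\|g_t\|^2}{a^2}-\frac{\ip{g_t}{u_t-u}}{a\rho}\right),\qquad U=\sum_t\Big(y_t-\E_ty_t-\frac{\sigma_t^2}{a^2}\Big).
\]
We have $|y_t|\le\|g_t\|/a\le1$. Since $e^y\le1+y+y^2$ on $[-1,1]$, it follows that $\E_te^{y_t}\le\exp(\E_ty_t+\sigma_t^2/a^2)$, and hence $\E e^U\le1$. By the definition of $U$ and $\E_t\|g_t\|^2\le\sigma_t^2$,
\begin{equation}\label{eq:noise}
\frac{\rho V}a+\sum_t\ip{\E_tg_t-g_t}{u_t-u}\le3a\rho U+\frac{4\rho}a\sum_t\sigma_t^2.
\end{equation}
Adding (\ref{eq:bias})--(\ref{eq:noise}) and using convexity, we obtain
\[
\sum_t\Ex(u_t)-NZ\le a\rho(3+N\phi+3U)+\frac{10L\rho}a\Big(\sum_t\Ex(u_t)+NF_*\Big).
\]
The choice of $a$ ensures $10L\rho/a\le1/2$ and $LNF_*/a\le ma$. Rearranging and applying Jensen's inequality,
\begin{equation}\label{eq:final}
\Ex(\widehat w)\le2Z+\frac{2m\rho}{N}\,a\,\Xi,\qquad\Xi=13+\frac{N\phi+3\max\{U,0\}}m.
\end{equation}

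It remains to account for the randomness of $q$. For $\alpha\in(0,1)$, let $c_\alpha$ be the smallest $c$ with $\Pr(\|\nabla f(z)\|>c)\le\alpha$. Each of the $N$ sampled norms is at least $c_\alpha$ with probability at least $\alpha$. If $\phi>\alpha$, then $q<c_\alpha$, so the number $J$ of such norms is below $m$. Thus
\[
\Pr(\phi>\alpha)\le2^m\,\E2^{-J}\le2^me^{-N\alpha/2}.
\]
Together with $\Pr(U>y)\le e^{-y}$, this gives $\E\Xi^2\le C$ and
\[
\Pr(\Xi>19)\le\Pr(N\phi>3m)+\Pr(U>m)\le2\cdot2^{-m}.
\]

Let $q_*$ be the $m$-th largest gradient norm of the same $N$ functions at $w_*$. Smoothness gives $q\le q_*+L\|z-w_*\|$. By (\ref{eq:self}), $\E q_*^2\le2LF_*N/m$. By Markov's inequality and a union bound,
\[
\Pr\big(q_*^2>4eLF_*N/m\big)\le\binom Nm\Big(\frac m{2eN}\Big)^m\le2^{-m}.
\]
Put $\bar a=\sqrt{LF_*N/m}+L\sqrt{Z/\lambda}$. In view of (\ref{eq:center}), we have $\E a^2\le C\bar a^2$ and $\Pr(a>C\bar a)\le2^{-m}$. So $a\Xi\le C\bar a$ with probability at least $1-3\cdot2^{-m}$, and $\E[a\Xi]\le C\bar a$ by Cauchy--Schwarz. Finally, since $N\ge\kappa m$,
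\[
\frac{m\rho\bar a}N\le C\left(\sqrt{Z\cdot\frac{\kappa mF_*}N}+\frac{\kappa m}NZ\right)\le C\left(Z+\frac{\kappa mF_*}N\right).
\]
Substituting into (\ref{eq:final}) proves both claims.

\subsection{Proof of Theorem~\ref{thm:lower}}
We give one family of distributions for each expression in the maximum.

For the first, let $d=\lceil4\delta\cdot4^{T/\kappa}\rceil$, choose $a>0$ with $\lambda a^2/2=\Delta/d$, and draw $\theta$ uniformly from $\{\pm a\}^d$. Let
\[
f(w)=\frac L2\sum_{i=1}^db_i(w_i-\theta_i)^2,
\]
where the $b_i$ are independent Bernoulli variables with mean $1/\kappa$. Then $F(w)=\frac\lambda2\|w-\theta\|^2$, $F_*=0$ and $\Ex(0)=\Delta$.

A given coordinate is absent from all $T$ samples with probability $(1-1/\kappa)^T\ge4^{-T/\kappa}$. Hence some coordinate is absent with probability at least $1-e^{-4\delta}>2\delta$. Given the data, the sign of $\theta$ in the first absent coordinate is uniform. With conditional probability at least $1/2$, that coordinate therefore contributes at least $\lambda a^2/2$ to the excess risk. By averaging, some fixed $\theta$ has $\Pr(\Ex(\widehat w)\ge\Delta/d)>\delta$.

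For the second, we may assume $\Phi>0$. Let $d=1$, and choose $a>0$ with $\lambda a^2/2=\min\{\Delta,\kappa\Phi\log(1/\delta)/(4T)\}$. For $\theta\in\{\pm a\}$, let $f(w)=\frac L2b(w-y)^2$, where $b$ is Bernoulli with mean $1/\kappa$ and $y\sim\mathcal N(\theta,2\Phi/\lambda)$ is independent of $b$. Then $F(w)=\frac\lambda2(w-\theta)^2+\Phi$.

A sample reveals only $(b,by)$, so the Kullback--Leibler divergence between the two laws of the data is $T\lambda a^2/(\kappa\Phi)\le\frac12\log(1/\delta)$. The Bretagnolle--Huber inequality \citep[Chapter 2]{Tsy} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Apply it to the sign of $\widehat w$. For one value of $\theta$, we then have $\Ex(\widehat w)\ge\lambda a^2/2$ with probability at least $\sqrt\delta/4>\delta$.

\section{Conclusion and Future Work}
For nonnegative smooth losses with a strongly convex expectation, one SA algorithm attains the minimax rate $\Delta e^{-\Theta(T/\kappa)}+\kappa F_*\log(1/\delta)/T$ without knowing the curvature, the minimal risk or the initial excess risk. Neither adaptation nor heavy tails cost more than absolute constants.

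Our constants are large, and we have not tried to optimize them. The algorithm still needs an upper bound on $L$, and the analysis relies on a unique minimizer. It remains open whether the radius search extends to unknown smoothness, to quadratic growth around a set of minimizers, and to accelerated minibatch methods.

\end{document}
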